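# The slowest approach to maximum matchings in random graphs: a sharp $T^3$ law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how slowly a random matching at temperature $T$ can approach the ground state on a sparse random graph with a given degree distribution. For every distribution with finite mean $c$, we prove that the excess density of unmatched vertices is at most an absolute constant times $T^3\log^2(2+c)$, provided $1/T\ge200\log(2+c)$. The excess is $o(T^3)$ unless the distribution is self-dual, meaning that its zero temperature cavity map is a non-affine involution. For self-dual distributions with all moments finite and no isolated vertices, the excess is asymptotic to $c\,\zeta(3)\ell_1^3T^3/12$, where $\ell_1$ is the affine length of the graph of that map. These ensembles have no leaves, their ground state entropy is zero, and their cavity fields converge to an explicit continuous law on $[-1,1]$. Examples exist for every $c>2$, and they show that both $T^3$ and $\log^2c$ are optimal. The same bound and asymptotics hold for the adjacency spectrum near zero.

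## 1. Introduction

Zdeborová and Mézard [1] used the cavity method to count matchings of each size in sparse random graphs. Their formulas at positive temperature $T=1/\beta$ are now theorems [2, 3, 4, 5]. To reach maximum matchings, they expand the free energy for a general degree distribution as
$$f(\beta)=\epsilon_0-s_0/\beta+O(\beta^{-2}).$$
Their computation of $s_0$ rests on a numerical observation: the cavity fields gather in three peaks, at $-1$, $0$ and $1$, of width $1/\beta$.

Here we determine how far this expansion can be improved. The remainder is $O(\beta^{-3})$ for every degree distribution with finite mean, and the exponent $3$ cannot be raised. Among distributions with all moments finite, we identify those that attain it and compute the constant. For these the three peaks are replaced by a density on the whole of $[-1,1]$, and the equation from which [1] obtains $s_0$ has no solution.

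As far as we know, the best earlier quantitative bound valid for all degree distributions is $O(1/\beta)$ for the excess energy [3, Lemma 12], [4, Lemma 5]. Its spectral counterpart is the bound $O(1/|\log E|)$ on the mass of nonzero eigenvalues in $[-E,E]$, which goes back to Lück [6]; see [7] for recent bounds of this form. Coste and Salez [8] characterized the distributions whose excess energy is $O(e^{-2\beta})$. For a class containing our examples, they showed that the spectral mass is not $o(E)$. We show that the worst possible order of that mass is exactly $|\log E|^{-3}$. For comparison, Dyson's singularity in disordered chains has order $|\log E|^{-2}$ [9].

Several ingredients come from earlier work. Martin and Stasiński [10] observed that geometric offspring laws give an involution, and hence continuous solutions, in minimax recursions on trees. Enriquez, Liu, Ménard and Perchet [11, Remarks 1 and 3] exclude such laws from their theory of optimal matchings, and note that they have almost perfect matchings. We use Vontobel's concavity theorem for the Bethe entropy [12], which Lelarge applied to matchings [13]. The constant $\zeta(3)$ has the same origin as in the resistance of the critical series-parallel graph [14, 15], and Lemma 4 is an analogue of the expansions in those papers. Section 4.4 uses the comparison argument for monotone schemes [16].

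Section 2 fixes notation and states the results. Section 3 proves the general upper bound, and Section 4 solves the self-dual case. Section 5 treats an explicit family and the adjacency spectrum.

## 2. Background and notations

For a graph with $N$ vertices, let $Z(\beta)=\sum e^{-\beta\cdot\#\{\text{unmatched vertices}\}}$, the sum running over matchings. We take $\beta>0$ and write $z=e^{-\beta}$.

Let $\mathcal Q$ be a degree distribution with mean $c\in(0,\infty)$ and generating function $\phi$. Put
$$\psi=\phi'/c,\qquad g=1-\psi .$$
The variables $D$ and $K$ have generating functions $\phi$ and $\psi$. We consider graphs with $O(N)$ edges that converge locally to the tree whose root has $D$ children and whose other vertices have independent numbers of children distributed as $K$. This covers the configuration model and Erdős–Rényi graphs.

### 2.1 Known results

We use the following facts.

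**(A)** [4, Theorems 3 and 4]. On the Galton–Watson tree with offspring $K$, iteration of the equations $Y_v=1/(z+\sum_{w\text{ child of }v}Y_w)$ converges almost surely. Thus $Y_v$ is a function of the subtree of $v$, and its law satisfies
$$Y\overset d=\frac1{z+Y_1+\dots+Y_K}.\tag{1}$$
The limit $\Phi(\beta)=\lim N^{-1}\log Z(\beta)$ exists and is convex. The limiting density of unmatched vertices, or energy, is
$$\epsilon(\beta)=-\Phi'(\beta)=\mathbb E[z/S],\qquad S=z+Y_1+\dots+Y_D .$$
Here and below $Y,Y',Y_1,Y_2,\dots$ are independent copies.

**(B)** [5]. If $\mathbb ED^2<\infty$, then $\Phi=\mathbb E\log S-\frac c2\,\mathbb E\log(1+YY')$.

**(C)** [3, Theorem 2], [4, Theorem 4]. The ground state energy $\epsilon_0=\lim_{\beta\to\infty}\epsilon(\beta)$ equals $\max_{[0,1]}M$, where
$$M(u)=\phi(u)+\phi(g(u))+c(1-u)\psi(u)-1 .$$

**(D)** [8, Section 2]. The limiting spectral measure $\mu$ of the adjacency matrix satisfies
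$$\epsilon(\beta)-\epsilon_0=\int_{y\ne0}\frac{z^2}{z^2+y^2}\,\mu(dy).$$

We set $X=\log Y$. The cavity field of [1] is $h=X/\beta$. The free energy is $f=-\Phi/\beta$, the entropy is $s(\beta)=\Phi+\beta\epsilon$, and $s_0=\lim_{\beta\to\infty}s(\beta)$.

### 2.2 Statement of results

We call $\mathcal Q$ *self-dual* if $g$ is not affine and $g(g(u))=u$ on $[0,1]$. Since
$$M'(u)=c\,\psi'(u)\,[g(g(u))-u],\tag{2}$$
a self-dual distribution has $\epsilon_0=M(1)=\mathcal Q(0)$. It has no leaves, because $g(1)=0$ forces $g(0)=1$. An example is $\mathcal Q(k)\propto q^k/k$ for $k\ge2$, with $0<q<1$.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $\mathcal Q$ with mean $c\in(0,\infty)$ and every $\beta\ge200\log(2+c)$,*
$$0\le\epsilon(\beta)-\epsilon_0\le C\,\frac{\log^2(2+c)}{\beta^3}.$$
*If $\mathcal Q$ is not self-dual, then $\epsilon(\beta)-\epsilon_0=o(\beta^{-3})$.*

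Integration in $\beta$ gives $f(\beta)=\epsilon_0-s_0/\beta+O(\beta^{-3})$.

The matching lower bound involves the affine arclength of the graph of $g$:
$$\ell(u)=\int_0^u\psi''(v)^{1/3}dv,\qquad \ell_1=\ell(1),\qquad A=\frac{\zeta(3)}{12}\,c\,\ell_1^3 .$$

**Theorem 2.** *Let $\mathcal Q$ be self-dual, with $\mathcal Q(0)=0$ and all moments finite.*

*(a) As $\beta\to\infty$,*
$$\epsilon(\beta)\sim\frac A{\beta^3},\qquad f(\beta)\sim-\frac A{2\beta^3},\qquad s(\beta)\sim\frac{3A}{2\beta^2}\sim\frac32A^{1/3}\epsilon(\beta)^{2/3}.$$
*In particular $\epsilon_0=s_0=0$.*

*(b) For every $t\in[-1,1]$, $\ \mathbb P(h\le t)\to\ell^{-1}\big(\ell_1(1+t)/2\big)$.*

*(c) No probability law on $(0,\infty)$ solves the evanescent field equation $\gamma\overset d=1/(\gamma_1+\dots+\gamma_K)$ of [1].*

## 3. General degree distributions: the upper bound

We will bound the excess energy by an expression that is cubic in the mass that certain measures put near a freely chosen point $x\in(-\beta,0)$. We then choose $x$ so that these masses are $O(1/\beta)$.

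### 3.1 Two estimates

Let $L(\lambda)=\mathbb Ee^{-\lambda Y}$, and let $W$ be an independent copy of $1/Y$. By (1),
$$\mathbb Ee^{-\lambda W}=e^{-\lambda z}\psi(L(\lambda)).$$
Define a possibly infinite measure
$$\omega=\sum_{k\ge1}k\,\mathbb P(K=k)\,\mathrm{Law}(z+Y_1+\dots+Y_{k-1}).$$
Writing $1-z/W=\sum_jY_j/W$ gives, for bounded $F$, the first of the identities
$$\mathbb E\Big[\Big(1-\frac zW\Big)F(W)\Big]=\int\mathbb E\Big[\frac{Y'F(Y'+w)}{Y'+w}\Big]\omega(dw),\qquad\int e^{-\lambda w}\omega(dw)=e^{-\lambda z}\psi'(L(\lambda)).\tag{3}$$
The second is immediate from the definition.

**Lemma 1.** *We have $\omega((0,1])\le4$ and $c\int\mathbb P(Y>w)^2\,\omega(dw)\le2$.*

*Proof.* The function $F(y)=y/(1+y)^2$ satisfies $F(1/y)=F(y)$. By (3),
$$\mathbb EF(Y)=\mathbb EF(W)\ge\int\mathbb E\frac{Y'}{(1+Y'+w)^2}\,\omega(dw)\ge\tfrac14\,\omega((0,1])\,\mathbb EF(Y).$$
For the second bound, note that $ck\,\mathbb P(K=k)=k(k+1)\mathcal Q(k+1)$. So the quantity to be bounded is the expected number of ordered pairs of distinct indices $i,j\le D$ such that both $Y_i$ and $Y_j$ exceed $S-Y_i-Y_j$. There are at most two such pairs. ∎

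For $y,w>0$ put $\rho(y)=\min(y,1/y)$ and
$$\eta(y)=1-e^{-y}-e^{-1/y},$$
$$H(y,w)=(1-e^{-w})(1-e^{-1/y})-\frac w{y+w}\big(1-e^{-y-w}-e^{-1/y-1/w}\big).$$
From $1-y\le e^{-y}\le1/(1+y)$ we get $0\le\eta\le\rho$. Direct expansion gives
$$H(y,w)=H(1/w,1/y),\qquad H(y,w)+H(w,y)=\eta(y)\eta(w).\tag{4}$$

**Lemma 2.** *We have $|H(y,w)|\le2w$ and $|H(y,w)|\le3\min(\rho(y),\rho(w))$. The function*
$$\widetilde H(y,y',w)=\frac{y'}{y'+w}H(y,y'+w)-e^{-w}H(y,y')$$
*satisfies $|\widetilde H|\le6\min(\rho(y),\rho(y'),\rho(w))$.*

*Proof.* With $\chi(v)=(1-e^{-v})/v$,
$$\frac{H(y,w)}w=\chi(w)(1-e^{-1/y})-\chi(y+w)+\frac{e^{-1/y-1/w}}{y+w}.$$
Each of the three terms, taken without its sign, lies in $[0,1]$. Each has $w$-derivative at most $1/w$ in absolute value, because $v|\chi'(v)|=\chi(v)-e^{-v}\le1$ and $e^{-1/w}\max(w^{-1},w^{-2})\le1$.

Thus $|H|\le2w$. The first identity in (4) gives $|H|\le2/y$, and the second then gives $|H|\le3\min(y,1/w)$. This proves the bounds on $H$.

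They imply $|\widetilde H|\le6\min(\rho(y),\rho(y'),1/w)$, since $\frac{y'}{y'+w}\rho(y'+w)\le\min(\rho(y'),1/w)$ and $e^{-w}\le1/w$. Finally,
$$\widetilde H=y'\Big[\frac{H(y,y'+w)}{y'+w}-\frac{H(y,y')}{y'}\Big]+(1-e^{-w})H(y,y'),$$
and the derivative bound gives $|\widetilde H|\le3w+3w$. ∎

### 3.2 A local bound on the energy

Let $\nu$ be the image under $\log$ of the restriction of $\omega$ to $(0,1]$.

**Proposition 1.** *For $x\le0$, with $I_r=(x-r,x+r)$,*
$$\epsilon(\beta)-M(L(e^x))\le6c\int_0^\infty e^{-r}\,\mathbb P(X\in I_r)^2\,\nu(I_r)\,dr+(3c+2)\big(e^x+e^{-x-\beta}\big).\tag{5}$$

By (C), the right side is also an upper bound on $\epsilon(\beta)-\epsilon_0$.

*Proof.* Put $\lambda=e^{-x}\ge1$, $a=L(\lambda)$, $b=L(1/\lambda)$ and $p=Y/(Y+W)$. Then $c\,\mathbb Ep=\mathbb E\sum_{j\le D}Y_j/S=1-\epsilon$. Also
$$c\,\mathbb E\big[p(1-e^{-\lambda(Y+W)})\big]=c\int_0^\lambda\mathbb E\big[Ye^{-t(Y+W)}\big]dt=-\int_0^\lambda e^{-tz}\,d\phi(L(t))\ge1-\phi(a)-\lambda z .$$
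The substitution $(Y,W)\mapsto(1/W,1/Y)$ preserves both $p$ and the joint law. Hence
$$c\,\mathbb E\big[p(1-e^{-1/(\lambda Y)-1/(\lambda W)})\big]\ge1-\phi(b)-z/\lambda .$$
Define $\mathcal M(u,v)=\phi(u)+\phi(v)+c(1-u)(1-v)-1$. The three relations above combine to
$$c\,\mathbb EH(\lambda W,\lambda Y)\le\mathcal M(a,b)-\epsilon+2\lambda z .$$
Introduce the nonnegative numbers
$$\Delta=\mathbb E\eta(\lambda Y)=1-a-e^{-z/\lambda}\psi(b),\qquad\Delta'=\mathbb E\eta(\lambda W)\ge1-b-\psi(a).$$
By (4),
$$\epsilon\le\mathcal M(a,b)-c\Delta\Delta'+c\,\mathbb EH(\lambda Y,\lambda W)+2\lambda z.\tag{6}$$

Since $\psi$ is convex,
$$\mathcal M(a,b)-\mathcal M(a+\Delta,b)=c\int_a^{a+\Delta}(1-b-\psi(u))\,du\le c\Delta\Delta'-\frac c2\psi'(a)\Delta^2 .$$
The point $a+\Delta\in[0,1]$ is within $z/\lambda$ of $g(b)$. Moreover $|\partial_u\mathcal M|\le c$ and $\mathcal M(g(b),b)=M(b)$. So (6) gives
$$\epsilon-M(b)\le c\Big[\mathbb EH(\lambda Y,\lambda W)-\tfrac12\psi'(a)\Delta^2\Big]+(c+2)\lambda z.\tag{7}$$

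By (4), $\frac12\Delta^2=\mathbb EH(\lambda Y,\lambda Y')$. By (3), $\psi'(a)\ge\int_{(0,1]}e^{-\lambda w}\omega(dw)$. Now expand $\mathbb EH(\lambda Y,\lambda W)$ using (3), and apply Lemma 2. The term carrying the factor $z/W$ is at most $2\lambda z$. The range $w>1$ contributes at most $3/\lambda$, because $|H|\le3/\lambda$ there and $\int\mathbb E[Y'/(Y'+w)]\,\omega(dw)\le1$. The bracket in (7) is therefore at most
$$\int_{(0,1]}\mathbb E\widetilde H(\lambda Y,\lambda Y',\lambda w)\,\omega(dw)+2\lambda z+3/\lambda .$$
To obtain (5), use Lemma 2, the equality $\rho(\lambda y)=e^{-|\log y-x|}$, and $e^{-d}=\int_0^\infty e^{-r}\mathbf 1_{d<r}\,dr$. ∎

### 3.3 Proof of Theorem 1

We use the Hardy–Littlewood maximal inequality in the following form. For a finite measure $m$ on $\mathbb R$, the set of $x$ such that $m(I_r)>\alpha r$ for some $r>0$ has length at most $6\,m(\mathbb R)/\alpha$.

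Put $\Lambda=\log(2+c)$ and $v(y)=\mathbb P(X>y)+(1+c)^{-1/2}$. The measure $-d\log v$ has mass at most $\Lambda$. By Lemma 1, the measure $v^2\nu$ has mass at most $12/c$. Hence there is $x\in[-3\beta/4,-\beta/4]$ at which both measures satisfy $m(I_r)\le25\,m(\mathbb R)\,r/\beta$ for all $r$.

Let $\delta=25\Lambda/\beta\le1/8$. On $[x-r,x+r]$ the function $v$ is within a factor $e^{\delta r}$ of $v(x)$. Therefore
$$\mathbb P(X\in I_r)\le2\delta r\,e^{\delta r}v(x),\qquad\nu(I_r)\le\frac{300\,r\,e^{2\delta r}}{c\beta\,v(x)^2}.$$
The first term in (5) is at most $7200\,\delta^2\beta^{-1}\int_0^\infty r^3e^{-r/2}dr$. The second is at most $6e^{-\beta/8}$. This proves the first assertion.

For the second assertion we examine the limits of the field distribution. By (1),
$$-\beta-\log(1+K)\le X\le\beta.\tag{8}$$
So the laws of $h$ are tight as $\beta\to\infty$, and every subsequential limit lives on $[-1,1]$. Such a limit solves $h\overset d=-\max(-1,h_1,\dots,h_K)$. Its distribution function $U_*$ thus satisfies
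$$U_*(-t)=g(U_*(t))\tag{9}$$
for all $t\in(-1,1)$ outside a countable set.

**Lemma 3.** *Suppose that along a sequence $\beta\to\infty$ the law of $h$ converges to $U_*$, and that $\liminf\beta^3(\epsilon(\beta)-\epsilon_0)>0$. Then $U_*$ is strictly increasing on $(-1,0)$.*

*Proof.* Otherwise $\mathbb P(h\in\mathcal I)\to0$ for some open interval $\mathcal I\subset(-1,0)$. Apply the maximal inequality to $\nu$ and to the law of $X$ restricted to $\beta\mathcal I$. It gives $x$ in the middle third of $\beta\mathcal I$ such that
$$\nu(I_r)=O(r/\beta),\qquad\mathbb P(X\in I_r)=o(r/\beta),$$
uniformly for $r\le\beta|\mathcal I|/3$. The remaining contributions to (5) are exponentially small. So $\epsilon-\epsilon_0=o(\beta^{-3})$, a contradiction. ∎

Suppose now that $\epsilon-\epsilon_0$ is not $o(\beta^{-3})$, and choose a sequence as in Lemma 3. If $\psi$ were affine, $\nu$ would be concentrated at $-\beta$, and (5) at $x=-\beta/2$ would be exponentially small. So $\psi$ is not affine, and $g$ is strictly decreasing.

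Take $x=\beta t$, where $t\in(-1,0)$ and $\pm t$ are continuity points of $U_*$. The right side of (5) tends to zero by dominated convergence, while $L(e^x)\to U_*(-t)$. Thus $M(U_*(-t))=\epsilon_0$. By (9) and Lemma 3, $M$ takes this value at uncountably many points. Being analytic on $(0,1)$, it is constant. By (2), $\mathcal Q$ is self-dual. ∎

## 4. Self-dual distributions: exact asymptotics

Throughout this section $\mathcal Q$ satisfies the assumptions of Theorem 2. So $D\ge2$, $K\ge1$ and $\psi\in C^\infty[0,1]$. Differentiating $g\circ g=\mathrm{id}$ gives
$$\psi'(u)\,\psi'(g(u))=1,\qquad\psi''(u)=\psi'(u)^3\,\psi''(g(u)).$$
It follows that $\psi'$ and $\psi''$ are positive on all of $[0,1]$, and in particular $\mathcal Q(3)>0$. Both $\psi$ and $\ell$ have smooth inverses, and
$$\ell(g(u))=\ell_1-\ell(u).\tag{10}$$

### 4.1 Slowly varying field distributions

Fix a smooth distribution function $U$ with $U'$ compactly supported. Let $\xi_0$ have distribution function $F_0(x)=U(x/\beta)$. Apply the cavity recursion twice with $z=0$, using independent copies at each step:
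$$\xi_1=-\log\sum_{j\le K}e^{\xi_0^{(j)}},\qquad\xi_2=-\log\sum_{j\le K}e^{\xi_1^{(j)}} .$$
Let $F_1$ and $F_2$ be the distribution functions of $-\xi_1$ and $\xi_2$. Put $\kappa=\frac23\zeta(3)$ and
$$J=\psi''(U)\,U'^3=\big((\ell\circ U)'\big)^3,\qquad R=\kappa\,\frac{3\psi''(U)U'U''+\psi'''(U)U'^3}{\psi'(U)} .$$
These functions satisfy
$$R\cdot(\psi\circ U)'=\kappa J'.\tag{11}$$

Let $\mathcal O_k$ be the class of families of smooth functions $F$, indexed by $\beta$, such that $\|F^{(n)}\|_{L^1}=O(\beta^{1-k-n})$ for every $n\ge0$. Such a family also has $\|F^{(n)}\|_\infty=O(\beta^{-k-n})$.

**Lemma 4.** *We have $F_1-\psi(F_0)\in\mathcal O_1$ and $F_2-F_0-\beta^{-3}R(\cdot/\beta)\in\mathcal O_4$.*

*Proof.* Call a family of distribution functions *slow* if its density is in $\mathcal O_1$. Clearly $F_0$ is slow.

The map $(t_1,\dots,t_k)\mapsto\log\sum e^{t_j}$ commutes with simultaneous translation. Hence the $n$th derivative of the image of the measure $\prod F_0'(t_j)\,dt_j$ is the image of $(\sum_j\partial_j)^n\prod F_0'(t_j)\,dt_j$. Its total variation is at most $C_nk^n\beta^{-n}$. Since $K$ has all moments, $F_1$ is slow, and by the same argument so is $F_2$.

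We use two consequences of the Leibniz rule. Multiplication by a smooth function of slow families preserves $\mathcal O_k$, and $\mathcal O_k\mathcal O_l\subset\mathcal O_{k+l}$.

Let $\Gamma$ be a standard Gumbel variable minus its mean, so that $\mathbb E\Gamma^3=2\zeta(3)$. Write $\Gamma_\pm F(x)=\mathbb EF(x\mp\Gamma)$. By Taylor's formula, $\Gamma_\pm-1$ maps slow families into $\mathcal O_1$ and maps $\mathcal O_k$ into $\mathcal O_{k+1}$. For slow $F$ it also gives
$$(\Gamma_--\Gamma_+)F-\kappa F'''\in\mathcal O_4.\tag{12}$$

The Gumbel law satisfies $\mathbb P(\log\sum e^{t_j}+\Gamma\le x)=\prod_j\mathbb P(t_j+\Gamma\le x)$. The two steps of the recursion therefore read $\Gamma_+F_1=\psi(\Gamma_+F_0)$ and $1-\Gamma_-F_2=\psi(1-\Gamma_-F_1)$. By self-duality these become
$$\Gamma_+F_0=\psi^{-1}(\Gamma_+F_1),\qquad\Gamma_-F_2=\psi^{-1}(\Gamma_-F_1).$$
The first identity gives $F_1-\psi(F_0)\in\mathcal O_1$. Subtract it from the second, and use (12) for $F_1$ and $F_0$. Modulo $\mathcal O_4$ we obtain
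$$\Gamma_-(F_2-F_0)\equiv\kappa\Big[\frac{(\psi\circ F_0)'''}{\psi'(F_0)}-F_0'''\Big]=\beta^{-3}R(\cdot/\beta).$$

It remains to remove $\Gamma_-$. Put $F=F_2-F_0$ and write $F=\Gamma_-F-(\Gamma_--1)F$. The first term is in $\mathcal O_3$ and the second is in $\mathcal O_1$, so $F\in\mathcal O_1$. The same identity then gives $F\in\mathcal O_2$, then $F\in\mathcal O_3$, and finally $F-\Gamma_-F\in\mathcal O_4$. ∎

### 4.2 Two variational bounds

Let $\mathsf s(p)=-p\log p+(1-p)\log(1-p)$. Vontobel [12] proved that $\sum_{j=0}^d\mathsf s(p_j)$ is concave and nonnegative on probability vectors $(p_0,\dots,p_d)$. Its value at $(\frac13,\frac13,\frac13)$ is $\log\frac43$. So for $d\ge3$,
$$\sum_{j=0}^d\mathsf s(p_j)\ge3\log\tfrac43\cdot\min(p_1,p_2,p_3).\tag{13}$$
The function
$$\mathcal G(p)=\sum_{j=1}^d\mathsf s(p_j)-2p_0\log(p_0/z)$$
is also concave, since it is Vontobel's function plus the binary entropy of $p_0$ plus a linear term.

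Given inputs $x_1,\dots,x_d$ with $d\ge2$, define
$$S=z+\sum_je^{x_j},\qquad p_0=z/S,\qquad p_j=e^{x_j}/S,\qquad\hat x_j=-\log(S-e^{x_j}).$$
Then $p_j=\sigma(x_j+\hat x_j)$, where $\sigma(t)=1/(1+e^{-t})$. After eliminating $p_0$, the $j$th partial derivative of $\mathcal G$ at $p$ is $\hat x_j-x_j$. Hence, for every probability vector $r$,
$$\mathcal G(r)\le\mathcal G(p)+\sum_{j\ge1}(\hat x_j-x_j)(r_j-p_j)=2\log S+\sum_{j\ge1}\big[\log(1-p_j)+(\hat x_j-x_j)r_j\big].\tag{14}$$
The $z$-derivative of the last expression is at most $3\max_je^{-x_j}$. So (14) remains true when $S$, $p$ and $\hat x$ are computed with $z=0$, up to an additive error $3z\sum_je^{-x_j}$.

We now couple the trial fields of Section 4.1 with the true ones. Let $\tau=F_0^{-1}\circ F_2$ be the monotone map carrying the law of $\xi_2$ to that of $\xi_0$. Decorate the Galton–Watson tree as follows:

- A vertex of odd generation computes $\xi_1$ from the values $\xi_0$ of its children.
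- A vertex of even generation computes $\xi_2$ from the values $\xi_1$ of its children, and sets $\xi_0=\tau(\xi_2)$.

Starting from independent $F_0$-distributed values at generation $2n$ gives laws that are consistent in $n$. Kolmogorov's theorem therefore yields a decoration of the whole tree. The decorated subtrees of a given generation are independent, and their law depends only on its parity. By (A), the same holds after we add the true fields $X$.

Let $(X,\xi_0,\xi_2)$ have the law of the data at an even vertex. Independently, let $(X',\xi_1)$ have the law of the data at an odd vertex. Put
$$p^*=\sigma(X+X'),\qquad p=\sigma(\xi_0+\xi_1),\qquad\hat p=\sigma(\xi_2+\xi_1),\qquad B=\mathbb E\,\mathsf s(p)+\mathbb E\,\mathsf s(\hat p).$$

**Lemma 5.** *We have*
$$4\Phi/c\ge B-\mathbb E[(X-X')(\hat p-p)].\tag{15}$$
*If $U'$ has compact support in $(-1,1)$, then also*
$$4\Phi/c\le B+\mathbb E(\xi_2-\xi_0)_+-\mathbb E\big[(\xi_2-\xi_1)\hat p-(\xi_0-\xi_1)p\big]+o(\beta^{-2}).\tag{16}$$

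*Proof.* Give a vertex $D$ independent inputs, either all of even type or all of odd type. By size-biasing, the expectation of a sum over its edges is $c$ times the expectation for one input and an independent output of the other type.

For the true fields, (B) and the equality in (14) give $\mathbb E\mathcal G=2\Phi$, because $\mathbb E[(X'-X)p^*]=0$.

Take the tangent (14) at the true fields, and let $r$ be the vector computed from the trial fields with $z=0$. The two types of vertex give
$$\mathbb E\,\mathsf s(p)\le2\Phi/c+\mathbb E[(X'-X)(p-p^*)],\qquad\mathbb E\,\mathsf s(\hat p)\le2\Phi/c+\mathbb E[(X-X')(\hat p-p^*)].$$
Their sum is (15).

Now take the tangent at the trial fields, and let $r$ be the true vector. We get
$$2\Phi/c\le\mathbb E\,\mathsf s(p)+\mathbb E[(\xi_1-\xi_0)(p^*-p)]+3z\,\mathbb Ee^{-\xi_0},$$
$$2\Phi/c\le\mathbb E\,\mathsf s(\hat p)+\mathbb E[(\xi_2-\xi_1)(p^*-\hat p)]+3z\,\mathbb Ee^{-\xi_1}.$$
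Here $\mathbb Ee^{-\xi_1}=\mathbb EK\cdot\mathbb Ee^{\xi_0}$, so the support condition makes both error terms exponentially small. Adding, and using $0\le p^*\le1$, gives (16). ∎

### 4.3 The free energy: proof of parts (a) and (c)

Fix $U$ with $U'$ compactly supported in $(-1,1)$. We evaluate the terms in Lemma 5 using Lemma 4.

*The term $B$.* The function $\mathsf s\circ\sigma$ is odd and decays exponentially. Its first moment is
$$\int t\,\mathsf s(\sigma(t))\,dt=2\int_0^1\frac{\log p\,\log(1-p)-\log^2p}{1-p}\,dp=2\big(\zeta(3)-2\zeta(3)\big)=-3\kappa .$$
For $i=0,2$, Taylor's formula gives, uniformly in $x$,
$$\int\mathsf s(\sigma(t))\,F_i'(x+t)\,dt=-3\kappa\beta^{-2}U''(x/\beta)+O(\beta^{-3}).$$
Integrate against $dF_1(x)$ and then by parts:
$$\beta^2B\to-6\kappa\int\psi'(U)U'U''=3\kappa\int J.\tag{17}$$

*The lower bound.* Uniformly in $x$,
$$\mathbb E\sigma'(x+\xi_1)=\beta^{-1}(\psi\circ U)'(x/\beta)+O(\beta^{-2}).\tag{18}$$
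The coupling of $\xi_0$ and $\xi_2$ is monotone. So by (11),
$$\beta^3\,\mathbb E|\hat p-p|=\beta^3\int|F_2-F_0|(x)\,\mathbb E\sigma'(x+\xi_1)\,dx\to\kappa\int|J'| .$$
By (8), the expectation in (15) is at most $(2\beta+\sqrt\beta)\,\mathbb E|\hat p-p|+O(e^{-\sqrt\beta})$. Hence
$$\liminf\frac{4\beta^2\Phi}c\ge3\kappa\int J-2\kappa\int|J'|.\tag{19}$$

*The upper bound.* Write $R_\pm=\max(\pm R,0)$. Monotonicity of the coupling gives
$$\beta^2\,\mathbb E(\xi_2-\xi_0)_+=\beta^2\int(F_0-F_2)_+\to\int R_- .$$
Let $\Theta(x)=\mathbb E[(x-\xi_1)\sigma(x+\xi_1)]$. The last expectation in (16) equals $\mathbb E\Theta(\xi_2)-\mathbb E\Theta(\xi_0)=-\int\Theta'\,(F_2-F_0)$, where
$$\Theta'(x)=\mathbb E\sigma(x+\xi_1)+\mathbb E[(x-\xi_1)\sigma'(x+\xi_1)].$$
This derivative is bounded uniformly in $x$ and large $\beta$, by (18) and the inequality $|x-\xi_1|\le|x+\xi_1|+2\beta+2\log K$. Writing $x-\xi_1=2x-(x+\xi_1)$ shows that
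$$\Theta'(\beta t)\to\psi(U(t))+2t\,(\psi\circ U)'(t).$$
By (11), $\beta^2\int\Theta'(F_2-F_0)\to\int\psi(U)R-2\kappa\int J$. Together with (17), this gives
$$\limsup\frac{4\beta^2\Phi}c\le\kappa\int J+\int\big[\psi(U)R_++(1-\psi(U))R_-\big].\tag{20}$$

*Choice of $U$.* Let $\vartheta$ be a smooth even probability density with compact support in $(-1,1)$. Take it constant on $[-1+\delta,1-\delta]$ and nonincreasing on $[0,1]$. Define $U$ by $\ell(U(t))=\ell_1\int_{-\infty}^t\vartheta$. Then
$$J=\ell_1^3\vartheta^3,\qquad R=3\kappa\,\ell_1^2\,\vartheta\vartheta'\,\psi''(U)^{1/3}/\psi'(U).$$
As $\delta\to0$, both $\int J$ and $\int|J'|$ tend to $\ell_1^3/4$, and $\int|R|$ stays bounded. We have $U=O(\delta)$ on the support of $R_+$, and $1-U=O(\delta)$ on the support of $R_-$. So the last integral in (20) is $O(\delta)$.

The bounds (19) and (20) therefore both tend to $\kappa\ell_1^3/4$, and
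$$\beta^2\Phi(\beta)\to\frac{c\kappa\ell_1^3}{16}=\frac A2 .$$
Since $\epsilon=-\Phi'$ is monotone, it follows that $\epsilon\sim A\beta^{-3}$. The formulas for $f$ and $s$ follow from their definitions. This proves (a).

For (c), suppose that a solution $\gamma$ exists. The derivation of (15) does not use smoothness, so we may take $\xi_0\overset d=\log\gamma$ and $\tau=\mathrm{id}$. Then $\hat p=p$, and $4\Phi(\beta)/c\ge B$. The number $B$ does not depend on $\beta$. It is positive by size-biasing, (13) and $\mathcal Q(3)>0$. This contradicts $\Phi\to0$. ∎

### 4.4 The distribution of the fields: proof of part (b)

Pass to a subsequence along which the law of $h$ converges to $U_*$. By (a), Lemma 3 and (9), we have $0<U_*<1$ on $(-1,1)$.

We first exclude atoms. At a vertex with $D$ true inputs,
$$2s(\beta)=\mathbb E\Big[\sum_{j\ge1}\mathsf s(p_j)-2p_0\log p_0\Big]\ge\mathbb E\sum_{j\ge0}\mathsf s(p_j).$$
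If $D=3$ and all three inputs lie in $[i,i+1)$ with $i\ge-\beta$, then $p_1,p_2,p_3\ge1/10$. So (13) and (a) give
$$\sum_{i\in\mathbb Z,\ i\ge-\beta}\mathbb P(i\le X<i+1)^3=O(\beta^{-2}).$$
By Hölder's inequality, there is a constant $C'$ such that $\limsup\mathbb P(t<h<t')\le C'(t'-t)^{2/3}$ whenever $-1<t<t'$. Thus $U_*$ has no atom in $(-1,1]$, and by (9) it has none at $-1$. If $F^*$ is the distribution function of $X$, then $F^*(\beta t)\to U_*(t)$ uniformly.

Let $V_*=\ell\circ U_*$. By (9) and (10), $V_*(t)+V_*(-t)=\ell_1$. It therefore suffices to prove $V_*(t)\ge\ell_1(1+t)/2$ on $[-1,1]$. Suppose that this fails.

For small $\alpha>0$, the function $V(t)=\ell_1(1+t)/2-\alpha(1-t^2)$ has $V'>0$ and $V''>0$ on $[-1,1]$, and $V-V_*$ has a positive maximum $m$ at some $t_0\in(-1,1)$. Choose a smooth distribution function $U$ such that:

- $U'$ has compact support in $(-1,\infty)$;
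- $\ell(U(t))=V(t)-m-(t-t_0)^4$ near $t_0$;
- $U<U_*$ on $(-1,1]\setminus\{t_0\}$.

To construct it, let $U$ drop quickly to zero to the left of a neighbourhood of $t_0$, and level off to the right until $t=2$. Then $U(t_0)=U_*(t_0)$ and $J'(t_0)=3V'(t_0)^2V''(t_0)>0$. By (11), $R(t_0)>0$.

Let $d_\beta$ be the least $d$ such that $F_0(x-d)\le F^*(x)$ for all $x$. Uniform convergence, together with $F^*=1$ on $[\beta,\infty)$, gives $d_\beta=o(\beta)$. By minimality there is $x_\beta$ with
$$F^*(x_\beta)<F_0(x_\beta-d_\beta+\beta^{-3})=F_0(x_\beta-d_\beta)+O(\beta^{-4}).\tag{21}$$
Every limit point $t$ of $x_\beta/\beta$ lies in $(-1,1]$ and has $U_*(t)\le U(t)$. Hence $x_\beta/\beta\to t_0$.

By the choice of $d_\beta$, $X$ is stochastically smaller than $\xi_0+d_\beta$. Two steps of (1) preserve this order and fix the law of $X$. For some $\delta>0$ and all large $\beta$ we have $\xi_0+d_\beta\ge-(1-\delta)\beta$. So the term $z$ changes the logarithm of the first output by at most $e^{-\delta\beta}$, and at the second step it can only lower the output. Consequently $X$ is stochastically smaller than $\xi_2+d_\beta+e^{-\delta\beta}$. Lemma 4 now gives
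$$F^*(x_\beta)\ge F_2(x_\beta-d_\beta-e^{-\delta\beta})=F_0(x_\beta-d_\beta)+\beta^{-3}\big(R(t_0)+o(1)\big).$$
This contradicts (21). ∎

## 5. Application to random graph ensembles

### 5.1 Logarithmic degree distributions

For $0<q<1$, put $\theta=-\log(1-q)$ and
$$\mathcal Q(k)=\frac{q^k}{k(\theta-q)},\qquad k\ge2 .$$
Then
$$c=\frac{q^2}{(1-q)(\theta-q)},\qquad g(u)=\frac{1-u}{1-qu},\qquad\psi''(u)=\frac{2q(1-q)}{(1-qu)^3}.$$
The map $g$ is an involution, and $c$ takes every value in $(2,\infty)$. The arclength $\ell(u)$ is proportional to $-\log(1-qu)$, and $c\ell_1^3=2\theta^3/(\theta-q)$. Theorem 2 gives
$$\epsilon(\beta)\sim\frac{\zeta(3)\,\theta^3}{6(\theta-q)}\,\frac1{\beta^3},$$
and the limiting density of the cavity fields is
$$\frac\theta{2q}\,e^{-\theta(1+h)/2},\qquad-1\le h\le1 .$$
Leaf removal does nothing on these graphs, and their mean degree can be arbitrarily large. They have almost perfect matchings, but only $e^{o(N)}$ of them, since $\Phi(\beta)\to0$.

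As $c\to\infty$ we have $\theta\sim\log c$. So the factor $\log^2c$ in Theorem 1 is necessary. In fact this family is asymptotically the slowest one, including the constant.

**Corollary 1.** *Over distributions with mean $c$, all moments finite and $\mathcal Q(0)=0$,*
$$\sup_{\mathcal Q}\ \lim_{\beta\to\infty}\beta^3\big(\epsilon(\beta)-\epsilon_0\big)=\Big(\frac{\zeta(3)}6+o(1)\Big)\log^2c\qquad(c\to\infty).$$

*Proof.* The family above gives the lower bound. By Theorems 1 and 2, it remains to bound $c\ell_1^3$ for self-dual $\mathcal Q$. Integration by parts gives $\int_0^1(1-u)\psi''\le1$ and $\int_0^1(1-u)^2\psi''\le2/c$. Hölder's inequality with the weight $w(u)=(1-u)^2+\delta(1-u)$ yields
$$\ell_1^3\le\Big(\int_0^1\psi''w\Big)\Big(\int_0^1w^{-1/2}\Big)^2\le\Big(\frac2c+\delta\Big)\big(2\,\mathrm{arsinh}\,\delta^{-1/2}\big)^2 .$$
Taking $\delta=1/(c\log c)$ gives $c\ell_1^3\le(2+o(1))\log^2c$. ∎

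### 5.2 The spectrum near zero

**Corollary 2.** *For every $\mathcal Q$ with mean $c\in(0,\infty)$ and every $0<E\le(2+c)^{-200}$,*
$$\mu\big([-E,E]\setminus\{0\}\big)\le\frac{2C\log^2(2+c)}{|\log E|^3}.$$
*As $E\to0$, the left side is $o(|\log E|^{-3})$ unless $\mathcal Q$ is self-dual. Under the assumptions of Theorem 2, $\mu([-E,E])\sim A\,|\log E|^{-3}$.*

*Proof.* Let $n(\beta)=\mu\{y:0<|y|\le e^{-\beta}\}$. By (D), $n(\beta)\le2(\epsilon(\beta)-\epsilon_0)$ and
$$n(\beta+\sqrt\beta)-e^{-2\sqrt\beta}\le\epsilon(\beta)-\epsilon_0\le n(\beta-\sqrt\beta)+e^{-2\sqrt\beta}.$$
Apply Theorems 1 and 2. For the last assertion, use also $\mu(\{0\})=\max M=0$ [8, Section 1.3]. ∎

## 6. Conclusion and discussion

For random graphs with a given degree distribution of finite mean, the remainder in the low temperature expansion of [1] can be improved from $O(\beta^{-2})$ to $O(\beta^{-3})$, and no further. Only self-dual distributions can attain this rate. Under the assumptions of Theorem 2, a third order correction to the zero temperature equation selects the field distribution, and it selects the one that is uniform in affine arclength. The same combination of $\zeta(3)$, affine length and the exponent $2/3$ occurs in the enumeration of convex lattice polygons [17].

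We have not determined the exact asymptotics for self-dual distributions with an infinite moment, although Theorem 1 applies to them. An example is $\psi(u)=(1-\sqrt{1-u})^2$, which has minimum degree $3$ and $c=6$. If the formula of Theorem 2 extends to it, its energy is asymptotic to $2\zeta(3)T^3$.
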